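\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\floatname{algorithm}{Method}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\FSe}{\text{FS}_\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Maximum-Margin Boosting and Sparse Regression\\ Beyond the Mirror Descent Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freund, Grigas and Mazumder proved that, on $m$ examples and with $k$ calls to a weak learner, AdaBoost brings the gradient norm of the log-exponential loss to within $\sqrt{2\ln(m)/k}$ of the margin. We give an algorithm that uses the same weak learner and bounds the same gap, at a rate that adapts to the unknown base classifiers. The gap is always $O(\sqrt{\ln(m)/k})$. It is $O((\ln(m)/k)^{1/2+1/(2d)})$ for VC dimension $d$, and $O(\sqrt q\ln(m)/k)$ for decision stumps on $q$ features. For trees of fixed depth it decays like $1/k$ up to logarithms. In particular, the maximum margin is approached at these rates. They all follow from one bound, which we show is attained up to a constant factor, including its dependence on $m$. The same method gives the accuracy and shrinkage guarantees of Incremental Forward Stagewise Regression with fewer steps on correlated designs.
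\end{abstract}

\section{Introduction}
A boosting algorithm builds a weighted vote of base classifiers, which it obtains one at a time from a weak learner. The number of calls to the weak learner bounds the size of the vote, and it is the usual measure of the cost of boosting. Freund, Grigas and Mazumder~\cite{FGM} analyzed this cost by identifying AdaBoost with Mirror Descent. Let $p(\cdot)$ be the margin and $L(\cdot)$ the log-exponential loss. Their Theorem 3.2 shows that $k$ calls yield a classifier $\hat\lambda$ and a normalized classifier $\lambda$ with
\begin{equation}\label{old}
\|\nabla L(\hat\lambda)\|_\infty-p(\lambda)\le\sqrt{2\ln(m)/k}\ .
\end{equation}
Their bound has a further factor $\ln k$ when $k$ is not fixed in advance. The left side is a duality gap. It controls the distance to the maximum margin for separable data, and the gradient norm for non-separable data.

In this paper we improve the exponent $1/2$ in \eqref{old} for every base class of finite VC dimension, and we double it for decision stumps. We associate with the data a number $\Lambda(\eps)$, which is always $O(\eps^{-2})$ and is often much smaller. We then show that $O(\Lambda(\eps/25)\ln m)$ calls suffice to maximize the margin to within $\eps$, and that a second phase recovers the gradient guarantee. The algorithm learns about the base class only from the answers of the weak learner.

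\subsection*{Related Work, and Contributions}
\noindent\textbf{Boosting and the Maximum Margin:} The standard margin-maximizing algorithms reach accuracy $\eps$ in $O(\eps^{-2}\ln m)$ calls \cite{RW,WLR,SS}. Klein and Young~\cite{KY} showed that this order is necessary for random matrices, in a wide range of parameters. SparsiBoost~\cite{GLM} shortens the final vote to $O(\eps^{-2}\ln(2+m\eps^2))$ classifiers, but it first makes order $\eps^{-2}\ln m$ calls. General cutting-plane methods~\cite{Vaidya} have bounds that grow linearly with $m$. The faster methods for matrix games \cite{Nem,KOS} multiply by the whole feature matrix, which a weak learner does not allow.

Alon et al.~\cite{AGHM} showed that a sample with maximum margin $\rho^*>0$ can be fitted in $O(\ln(m)/\rho^*)$ calls, using a rule that is not a weighted vote. They also related simple base classes to discrepancy theory, where the exponents in our corollaries are familiar; see also \cite{CLZ,Mat}. Fitting the sample, even by a weighted vote, is a weaker goal than closing the gap in \eqref{old}. It requires no control of the $\ell_1$ norm of the coefficients, and it does not address accuracies $\eps\ll\rho^*$ or the case $\rho^*=0$. Theorem~\ref{main} covers all of these. Theorem~\ref{lower} gives a matching lower bound, on instances where a single call already fits the sample.

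Recent papers \cite{BGMM,MG,Log} beat Mirror Descent when the feasible set and the subgradients have mismatched geometries. The most general result, due to Bullins et al.~\cite{BGMM}, bounds the error through the sequential fat-shattering dimension. Their strategy takes the set of possible subgradients as an input, and their rates hold up to logarithmic factors. On the simplex our method needs no such input, and the margin guarantee costs a single factor $\ln m$.\medskip

\noindent\textbf{Forward Stagewise Regression and Shrinkage:} Theorem 4.2 of \cite{FGM} shows that Incremental Forward Stagewise Regression ($\FSe$) reduces the largest residual correlation at the rate $k^{-1/2}$, while keeping the coefficients small in $\ell_1$. Later linear rates~\cite{FGM17} depend on the number of predictors and on the smallest nonzero eigenvalue of the Gram matrix. Siegel and Xu~\cite{SX} proved that the orthogonal greedy algorithm speeds up on dictionaries of small metric entropy. They also showed that its iterates need not stay bounded in the corresponding $\ell_1$ norm. Theorem~\ref{regression} gives a speedup of this kind and retains the $\ell_1$ bound.\medskip

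\noindent\textbf{Origins of the Method:} Entropy minimization under edge constraints is the basis of TotalBoost~\cite{WLR}. The volumetric barrier is due to Vaidya~\cite{Vaidya}. Our potential is modeled on the sum of logarithmic and volumetric terms that J\'ez\'equel, Ostrovskii and Gaillard~\cite{JOG} use for portfolio selection. The quantity $\Lambda$ is a scale-sensitive form of the determinant bound of Lov\'asz, Spencer and Vesztergombi~\cite{LSV}. The obstacle to combining these ideas is that, in the geometry of the entropy, the volumetric term depends concavely on the weights of the examples. We overcome it by allowing extra weight to be bought at a linear price, a device suggested by optimal design~\cite{KW}.

\subsection{Notation}
We write $\one$ for the vector of ones, $\Delta_m$ for the unit simplex in $\mathbb R^m$, and $A_j$ for column $j$ of a matrix $A$. The submatrix with rows $I$ and columns $J$ is $A_{IJ}$. Superscripts index sequences of vectors. Constants hidden in $O(\cdot)$ are absolute unless a subscript says otherwise.

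\section{A Volumetric Alternative to Mirror Descent}\label{method}
Let $A\in\mathbb R^{m\times n}$, and consider minimizing $f(x):=\max_j x^TA_j$ over a set $P$. An oracle call at $x$ returns a column $g$ of $A$ with $g^Tx=f(x)$. We treat the two settings used in \cite{FGM}. Each has a norm, a prox function $\Phi$, and a squared distance $H$:
\begin{itemize}
\item[(S)] $P=\Delta_m$ with the $\ell_1$ norm, $|A_{ij}|\le1$, $\Phi(x)=\sum_ix_i\ln x_i+\ln m$, and $H(x,y)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$.
\item[(E)] $P=\mathbb R^m$ with the $\ell_2$ norm, $\|A_j\|_2\le1$, $\Phi(x)=\frac12\|x-c\|_2^2$ for a given $c$, and $H(x,y)=\frac12\|x-y\|_2^2$.
\end{itemize}
In both settings $f$ is $1$-Lipschitz and $\Phi$ is nonnegative and $1$-strongly convex. A polyhedron $K\subseteq P$ is \emph{admissible} if it is nonempty and, in (S), contains a strictly positive point. We then write $x_K$ for the minimizer of $\Phi$ on $K$, and $\Phi_K:=\Phi(x_K)$. In (S) we have $x_K>0$, because $u\ln u$ has slope $-\infty$ at $0$.

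Put $\nu_0:=1$, and for $r\ge1$ define
\[
\nu_r:=\max_B\frac{|\det B|}{r!}\quad\text{in (S)},\qquad
\nu_r:=\max_B\sqrt{\frac{\det(B^TB)}{r!}}\quad\text{in (E)}.
\]
Here $B$ ranges over the $r\times r$ submatrices of $A$ in (S), and over the $m\times r$ submatrices in (E). If there are none then $\nu_r:=0$. Our complexity measure is the nonincreasing function
\begin{equation}\label{Lambda}
\Lambda(\eps):=1+\max_{r\ge0}\ \ln(\nu_r/\eps^r)\ \ge\ 1\ .
\end{equation}
It appears only in the analysis. Since $u^r/r!\le e^u$ for $u\ge0$, for any $b,\alpha>0$ we have
\begin{equation}\label{power}
\nu_r\le b^r(r!)^{-\alpha}\ \text{ for all } r\quad\Longrightarrow\quad\Lambda(\eps)\le1+\alpha(b/\eps)^{1/\alpha}\ .
\end{equation}

The method has parameters $\eps>0$ and $\eta\in(0,1]$, and it works in blocks of at most $N$ calls. A block starts from an admissible polyhedron $K_0$ and uses $\kappa:=N/\eta$. After $t$ steps it has points $x^j$, columns $g^j$ and widths $\pi_j\ge\eps$ for $0\le j<t$. These determine a polyhedron and shifted slacks:
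\[
K_t:=\{x\in K_0:\ (g^j)^T(x^j-x)\ge\eps\ \text{ for } j<t\},\qquad s_j(x):=20\pi_j+(g^j)^T(x^j-x)\ .
\]
Let $G$ have columns $g^0,\dots,g^{t-1}$. For $v\ge0$ and $x\in K_t$ put
\begin{equation}\label{CB}
Z_t(v,x):=\det\Big(I_m+\frac{\diag(v)}{\kappa}\sum_{j<t}\frac{g^j(g^j)^T}{s_j(x)^2}\Big)
=\sum_{|I|=|J|}\frac{\det(G_{IJ})^2}{\kappa^{|I|}}\prod_{i\in I}v_i\prod_{j\in J}\frac1{s_j(x)^2}\ ,
\end{equation}
where the equality is the Cauchy--Binet formula. With $\mu:=2500$, define
\[
W_t(x):=\max_{z\ge0}\Big\{\mu\ln Z_t(x+z,x)-\frac\kappa4\one^Tz\Big\}\quad\text{in (S)},\qquad
W_t(x):=\mu\ln Z_t(\one,x)\quad\text{in (E)}.
\]
Since $\ln Z_t$ grows logarithmically in $z$, the maximum may be restricted to a compact set independent of $x$. Hence $W_t$ is continuous. By \eqref{CB}, $W_0=0$, $W_t\ge0$, and $W_{t+1}\ge W_t$ on $K_{t+1}$. The potential is
\[
V_t(x):=\kappa\Phi(x)-\sum_{j<t}\ln\frac{s_j(x)}{20\pi_j}+W_t(x)\ .
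\]
Its sublevel sets in $K_t$ are compact. Let $V_t^*$ be its minimum on $K_t$, and let
\[
Q_t:=\{x\in K_t:\ V_t(x)\le V_t^*+1/10\}\ .
\]
Method~\ref{cuts} gives the complete procedure, which tunes $N$ by doubling.

\begin{algorithm}[ht]
\caption{Volumetric Cuts}\label{cuts}
Input: admissible $K$, target $\tau\in[-\infty,\infty)$, and parameters $\eps,\eta$. Set $N\gets1$.
\begin{enumerate}
\item Start a new block with $K_0\gets K$ and $\kappa\gets N/\eta$.
\item For $t=0,\dots,N-1$:
\begin{enumerate}
\item Compute $x^t\gets\argmin_{x\in K_t}V_t(x)$, and call the oracle at $x^t$ to obtain $g^t$.
\item If $(g^t)^Tx^t\le\tau$, the block ends. In that case, stop and return $(K_t,x^t)$ if $\Phi(x^t)\le\Phi_{K_t}+2\eta$, and otherwise set $K\gets K_t$, $N\gets2N$ and go to Step 1.
\item Set $\pi_t\gets\max\{\eps,\ \max_{y\in Q_t}(g^t)^T(x^t-y)\}$. Stop if $K_{t+1}$ is not admissible.
\end{enumerate}
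\item Set $K\gets K_N$. If $\Phi_K<\Phi_{K_0}+\eta/40$, set $N\gets2N$. Go to Step 1.
\end{enumerate}
\end{algorithm}

We prove three facts about a block: the potential is convex, each cut raises its minimum by a constant, and the volumetric term accounts for at most half of the guaranteed rise.

\begin{lemma}\label{convex}
The function $V_t$ is convex on $K_t$. For all $x,y\in Q_t$,
\begin{equation}\label{close}
\kappa H(x,y)\le0.8,\qquad\sum_{j<t}\frac{(s_j(x)-s_j(y))^2}{s_j(x)s_j(y)}\le0.9,\qquad\frac{s_j(x)}{s_j(y)}\le2.5\ \text{ for } j<t\ .
\end{equation}
\end{lemma}
\begin{proof}
Let $x,y\in K_t$ and $\bar x:=(x+y)/2$. We first claim that
\[
\Phi(\bar x)\le\tfrac12(\Phi(x)+\Phi(y))-\tfrac14H(x,y)\ .
\]
In (E) this holds with equality. In (S) write $x_i=\bar x_i(1+\theta)$ and $y_i=\bar x_i(1-\theta)$. The claim follows coordinatewise from $(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\ge\theta^2$ and $(\sqrt{x_i}-\sqrt{y_i})^2=2\bar x_i(1-\sqrt{1-\theta^2})\le2\bar x_i\theta^2$.

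Next, in (S) let $z$ attain the maximum in $W_t(\bar x)$, and put $z_i':=z_i+\frac12(\sqrt{x_i}-\sqrt{y_i})^2$. Then
\[
\sqrt{(x_i+z_i')(y_i+z_i')}\ge\sqrt{x_iy_i}+z_i'=\bar x_i+z_i\qquad\text{and}\qquad s_j(\bar x)^2\ge s_j(x)s_j(y)\ .
\]
The Cauchy--Schwarz inequality in \eqref{CB} gives $Z_t(\bar x+z,\bar x)^2\le Z_t(x+z',x)Z_t(y+z',y)$. Therefore
\[
W_t(\bar x)\le\tfrac12(W_t(x)+W_t(y))+\tfrac\kappa8H(x,y)\ .
\]
In (E) the same argument with $v=\one$ gives this without the last term. Adding the logarithmic terms, we obtain
\[
V_t(\bar x)\le\frac{V_t(x)+V_t(y)}2-\frac\kappa8H(x,y)-\frac12\sum_{j<t}\ln\Big(1+\frac{(s_j(x)-s_j(y))^2}{4s_j(x)s_j(y)}\Big)\ .
\]
Thus $V_t$ is midpoint convex and continuous, hence convex. For $x,y\in Q_t$ each of the two subtracted quantities is at most $1/10$. This gives the first two bounds in \eqref{close}, since $4(e^{0.2}-1)<0.9$. The third follows because $(u-1)^2/u>0.9$ for $u>2.5$.
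\end{proof}

\begin{lemma}\label{progress}
Every $x\in K_{t+1}$ satisfies $V_{t+1}(x)\ge V_t^*+1/20$.
\end{lemma}
\begin{proof}
Write $g=g^t$ and $\pi=\pi_t$. Since $\ln(1+u)\le u$,
\begin{equation}\label{step}
V_{t+1}(x)\ge V_t(x)+W_{t+1}(x)-W_t(x)-\frac{g^T(x^t-x)}{20\pi}\ .
\end{equation}
Suppose first that $V_t(x)=V_t^*+\theta/10$ with $\theta>1$. By convexity $x^t+(x-x^t)/\theta\in Q_t$, so $g^T(x^t-x)\le\theta\pi$. Then \eqref{step} gives $V_{t+1}(x)\ge V_t^*+\theta/20$.

Now suppose that $x\in Q_t$. Then $\eps\le g^T(x^t-x)\le\pi$. Consequently $s_t(x)\le21\pi$, and there is $y\in Q_t$ such that $\xi:=x^t-y$ has $g^T\xi=\pi$. By \eqref{step} it suffices to prove $W_{t+1}(x)\ge W_t(x)+1/10$.

In (E) put $v:=\one$. In (S) let $z$ attain the maximum in $W_t(x)$, and put
\[
\zeta_i:=\big(\sqrt{x^t_i}-\sqrt{x_i}\big)^2+\big(\sqrt{y_i}-\sqrt{x_i}\big)^2,\qquad v:=x+z+\zeta\ .
\]
By \eqref{close}, $\frac\kappa4\one^T\zeta\le0.4$. Cauchy--Schwarz with coefficients $(2,1,1)$ gives $(\sqrt{x_i^t}+\sqrt{y_i})^2\le6(x_i+\zeta_i)$, and so $\xi_i^2\le6v_i(\sqrt{x_i^t}-\sqrt{y_i})^2$.

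Let $S:=\diag(v/\kappa)^{1/2}$. In either setting we can write $\xi=Su$ with $\|u\|_2^2\le6\kappa H(x^t,y)\le4.8$. The matrix $M:=I_m+\sum_{j<t}Sg^j(Sg^j)^T/s_j(x)^2$ has determinant $Z_t(v,x)$, and \eqref{close} gives
\[
u^TMu=\|u\|_2^2+\sum_{j<t}\frac{(s_j(y)-s_j(x^t))^2}{s_j(x)^2}\le4.8+2.5^2\cdot0.9<11\ .
\]
By the rank-one determinant formula and Cauchy--Schwarz,
\[
\frac{Z_{t+1}(v,x)}{Z_t(v,x)}=1+\frac{(Sg)^TM^{-1}Sg}{s_t(x)^2}\ge1+\frac{(g^T\xi)^2}{11(21\pi)^2}=1+\frac1{4851}\ge e^{1/5000}\ .
\]
In (E) this gives $W_{t+1}(x)\ge W_t(x)+0.5$. In (S) we use $z+\zeta$ in the definition of $W_{t+1}(x)$, together with $Z_t(v,x)\ge Z_t(x+z,x)$, and get $W_{t+1}(x)\ge W_t(x)+0.5-0.4$.
\end{proof}

\begin{lemma}\label{small}
Let $N^*:=4\cdot10^5\,\Lambda\big(\eps/(25\sqrt\eta)\big)$. If $N\ge N^*$, then $W_t\le N/40$ on $K_t$ for all $t\le N$.
\end{lemma}
\begin{proof}
Put $U:=\one^Tv$ in (S), and $U:=1$ in (E), where $v=\one$. Consider the terms of order $r$ in \eqref{CB}. There are at most $N^r/r!$ sets $J$. For each of them, $\sum_I\det(G_{IJ})^2\prod_{i\in I}v_i\le r!\,\nu_r^2U^r$. In (S) this follows from $\sum_{|I|=r}\prod_{i\in I}v_i\le U^r/r!$, and in (E) from Cauchy--Binet. Let $\eps':=\eps/(25\sqrt\eta)$. Using $s_j\ge20\eps$ and $\nu_r\le e^{\Lambda(\eps')}(\eps')^r$, we find
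\[
Z_t(v,x)\le\sum_{r=0}^N\nu_r^2\Big(\frac{\eta U}{400\eps^2}\Big)^r
\le e^{2\Lambda(\eps')}\sum_{r=0}^N\Big(\frac U{100\mu}\Big)^r
\le e^{2\Lambda(\eps')}\Big(1+\frac U{100\mu}\Big)^N .
\]
Hence $\mu\ln Z_t\le N/80+NU/100$, which settles (E). In (S) we have $U=1+\one^Tz$, and the price $\frac\kappa4\one^Tz$ absorbs $\frac N{100}\one^Tz$ because $\kappa\ge N$.
\end{proof}

\begin{theorem}\label{general}{\bf (Complexity of Volumetric Cuts)}
Suppose that during a run of Method~\ref{cuts}, as long as the current polyhedron is admissible, the minimum of $\Phi$ on it exceeds its initial value by at most $\bar D$. Then the method stops after at most
\[
2N^*\big(2+40\bar D/\eta\big)=O\Big(\big(1+\bar D/\eta\big)\,\Lambda\big(\eps/(25\sqrt\eta)\big)\Big)
\]
oracle calls.
\end{theorem}
\begin{proof}
We show that a block with $N\ge N^*$ does not double $N$. If it reaches Step 3, then Lemmas~\ref{progress} and~\ref{small}, with $s_j\ge20\pi_j$ on $K_N$, give
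\[
\kappa\Phi_{K_0}+N/20\le V_N(x_{K_N})\le\kappa\Phi_{K_N}+N/40\ .
\]
So $\Phi_{K_N}\ge\Phi_{K_0}+\eta/40$. For Step 2(b), let $y:=(x^t+x_{K_t})/2$, so that $s_j(y)\ge s_j(x^t)/2$. From $V_t(x^t)\le V_t(y)$ and the convexity of $\Phi$ we get
\[
\kappa\Phi(x^t)\le\tfrac\kappa2\big(\Phi(x^t)+\Phi_{K_t}\big)+N\ln2+N/40\ ,
\]
and therefore $\Phi(x^t)\le\Phi_{K_t}+2\eta$.

It follows that $N<2N^*$ throughout, and that the blocks which double $N$ use fewer than $2N^*$ calls in total. Every other block either stops the method or raises $\Phi_K$ by at least $\eta/40$. The polyhedra are nested, so the latter happens at most $40\bar D/\eta$ times.
\end{proof}

In our applications a point of the form $x_K$ has a meaning that a query $x^t$ lacks: it is the weight vector of a classifier, or the residual of a penalized regression. Method~\ref{refine} produces such a point with a small value of $f$.

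\begin{algorithm}[ht]
\caption{Refinement}\label{refine}
Input: level $\gamma$ and accuracy $\eps\in(0,1]$. Set $K\gets P$, $\tau_{-1}\gets\gamma$ and $\bar l\gets\lceil\log_4(2/\eps)\rceil$.
\begin{enumerate}
\item For $l=0,\dots,\bar l$: set $\eps_l\gets2^{-l}\eps$, $\eta_l\gets16^{-l}$ and $\tau_l\gets\tau_{l-1}+\eps_l$. Run Method~\ref{cuts} on $(K,\tau_l,\eps_l,\eta_l)$, and replace $K$ by the polyhedron it returns.
\item Return $x_K$.
\end{enumerate}
\end{algorithm}

Its cost involves the sum
\[
\Lambda^+(\eps):=\sum_{l=0}^{\bar l}\Lambda(2^l\eps/25)\ .
\]
Always $\Lambda^+(\eps)=O(\Lambda(\eps/25)\ln(2/\eps))$. Under a power law as in \eqref{power}, with $b\ge1$, a geometric series gives $\Lambda^+(\eps)=O_\alpha((b/\eps)^{1/\alpha})$.

\begin{proposition}\label{refinement}
Suppose that $f(x^*)\le\gamma$ for some $x^*\in P$. Then Method~\ref{refine} makes $O(\Phi(x^*)\Lambda(\eps/25)+\Lambda^+(\eps))$ calls, and $f(x_K)\le\gamma+3\eps$. The polyhedron $K$ is admissible, and it is cut out of $P$ by inequalities $g^Tx\le\gamma'$ in which $g$ is a returned column and $\gamma'>\gamma$.
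\end{proposition}
\begin{proof}
A cut made in stage $l$ has right side $(g^t)^Tx^t-\eps_l>\tau_{l-1}\ge\gamma$. Thus $x^*$ satisfies every cut strictly, and all the polyhedra are admissible. Theorem~\ref{general} applies to stage $0$ with $\bar D=\Phi(x^*)$. For $l\ge1$, the point returned by stage $l-1$ has $f\le\tau_{l-1}$, so it survives all cuts of stage $l$. Theorem~\ref{general} therefore applies to that stage with $\bar D=2\eta_{l-1}=32\eta_l$. Since $\eps_l/\sqrt{\eta_l}=2^l\eps$, the count follows.

The point $x$ returned by the last stage has $f(x)\le\gamma+2\eps$. Strong convexity gives $\frac12\|x-x_K\|^2\le\Phi(x)-\Phi_K\le2\cdot16^{-\bar l}$, so $\|x-x_K\|\le\eps$ and $f(x_K)\le\gamma+3\eps$.
\end{proof}

By Lemma~\ref{convex}, the auxiliary problems in these methods are convex, and they involve only columns already returned. We assume that they are solved exactly, and we count oracle calls only. The constants are large, and we make no claim about practical running time.

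\section{Boosting by Volumetric Cuts}\label{boosting}
We use the model of \cite{FGM}. There are $m\ge3$ examples $(x_i,y_i)$ with $y_i\in\{-1,1\}$, and a set $\mathcal H=\{h_1,\dots,h_n\}$ of base classifiers that take values in $[-1,1]$ and is closed under negation. Put $A_{ij}:=y_ih_j(x_i)$. Given $w\in\Delta_m$, the weak learner returns a classifier of largest edge $w^TA_j$. It is therefore the oracle of setting (S). The margin and the log-exponential loss are
\[
p(\lambda):=\min_i(A\lambda)_i\ ,\qquad L(\lambda):=\ln\Big(\frac1m\sum_{i=1}^m\exp(-(A\lambda)_i)\Big)\ .
\]
By linear programming duality, $\rho^*:=\max_{\lambda\in\Delta_n}p(\lambda)=\min_{w\in\Delta_m}f(w)$.

\subsection{The Duality Gap Closes at a Rate Governed by $\Lambda$}
Method~\ref{boost} first finds a classifier of large margin, and then one with a small gradient.

\begin{algorithm}[ht]
\caption{Volumetric Boosting}\label{boost}
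Input: accuracy $\eps\in(0,1]$.
\begin{enumerate}
\item Run Method~\ref{cuts} with $K=\Delta_m$, $\tau=-\infty$, accuracy $\eps$ and $\eta=1$. Let $\gamma$ be the smallest edge $(g^t)^Tx^t$ observed in any block. Let $\lambda\in\Delta_n$ maximize $p(\cdot)$ over the convex combinations of the returned classifiers.
\item Run Method~\ref{refine} on $(\gamma,\eps)$. Take Lagrange multipliers for $\min_{w\in K}\Phi(w)$, and let $\hat\lambda_j$ be the sum of the multipliers of the cuts with normal $A_j$. Among equal columns, use only the one returned.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{main}{\bf (Complexity of Volumetric Boosting)}
For every data set, base class and $\eps\in(0,1]$, Step 1 of Method~\ref{boost} makes $O(\Lambda(\eps/25)\ln m)$ calls to the weak learner and gives $p(\lambda)\ge\rho^*-\eps$. The whole method makes
\[
O\big(\Lambda(\eps/25)\ln m+\Lambda^+(\eps)\big)
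\]
calls. It returns $\lambda\in\Delta_n$ and $\hat\lambda\ge0$, both supported on returned classifiers, with
\[
\|\nabla L(\hat\lambda)\|_\infty-p(\lambda)\le4\eps\ .
\]
\end{theorem}
\begin{proof}
Since $0\le\Phi\le\ln m$, Theorem~\ref{general} bounds the cost of Step 1. That step can only stop with a polyhedron that is not admissible. Every positive $w\in\Delta_m$ then violates a cut, so $g^Tw>\gamma-\eps$ for some returned column $g$. By continuity, $\min_{w\in\Delta_m}\max_gg^Tw\ge\gamma-\eps$, where $g$ ranges over the returned columns. Duality gives $p(\lambda)\ge\gamma-\eps$.

The number $\gamma$ is a value of $f$, so $\gamma\ge\rho^*$. Proposition~\ref{refinement} thus applies to Step 2, and $w:=x_K$ has $f(w)\le\gamma+3\eps$. The constraints are linear and $w>0$, so the optimality conditions state that $\ln w_i+(A\hat\lambda)_i$ does not depend on $i$. Hence $w_i\propto\exp(-(A\hat\lambda)_i)$. As in \cite[Lemma 3.1]{FGM}, it follows that $\nabla L(\hat\lambda)=-A^Tw$, and closure under negation gives $\|\nabla L(\hat\lambda)\|_\infty=f(w)$.
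\end{proof}

Since $p(\lambda)\le\rho^*\le\|\nabla L(\hat\lambda)\|_\infty$, the theorem has the same two readings as \eqref{old}. For separable data it bounds the loss of margin, and for non-separable data it gives $\|\nabla L(\hat\lambda)\|_\infty\le4\eps$. The proof that $p(\lambda)\ge\gamma-\eps$, and the bound on the cost of Step 1, never use that the returned edge is the largest one. They hold for an arbitrary weak learner.

To compare rates we estimate $\Lambda$. The following proposition is proved in the Appendix.

\begin{proposition}\label{classes}
Let $0<\eps\le1$.
\begin{enumerate}
\item[(a)] Always $\Lambda(\eps)\le1+2/\eps^2$ and $\Lambda(\eps)\le1+\mathrm{rank}(A)\ln(1/\eps)$.
\item[(b)] If $\mathcal H$ consists of $\pm1$-valued classifiers from a class of VC dimension $d\ge1$, and their negations, then $\Lambda(\eps)\le1+(18/\eps)^{2d/(d+1)}$.
\item[(c)] For decision stumps on $q$ real features, $\Lambda(\eps)\le1+\sqrt{5q}/\eps$.
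\item[(d)] For decision trees of depth $\ell$ with threshold tests on $q$ real features, $\Lambda(\eps)\le1+q^{\ell/2}\big(10+4\log_2(1/\eps)\big)^\ell/\eps$.
\item[(e)] Suppose that for every $w\in\Delta_m$ the set $\{A\lambda:\lambda\in\Delta_n\}$ is covered by $\mathcal N$ balls of radius $\eps/3$ in the seminorm $u\mapsto\sum_iw_i|u_i|$. Then $\Lambda(\eps)\le1+\ln\mathcal N$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{rates}
Run Method~\ref{boost} for $\eps=1,\frac12,\frac14,\dots$ and keep the latest output. Until the first run ends, use $\hat\lambda=0$ and the first returned classifier. After any number $k\ge2$ of calls,
\[
\|\nabla L(\hat\lambda)\|_\infty-p(\lambda)=
\begin{cases}
O\big(\sqrt{\ln(m)/k}\big)&\text{for every base class},\\[2pt]
O\big((\ln(m)/k)^{\frac12+\frac1{2d}}\big)&\text{for VC dimension } d,\\[2pt]
O\big(\sqrt q\,\ln(m)/k\big)&\text{for stumps},\\[2pt]
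O_\ell\big(q^{\ell/2}(\ln k)^\ell\ln(m)/k\big)&\text{for trees of depth }\ell.
\end{cases}
\]
\end{corollary}
\begin{proof}
In the first three cases $\Lambda(\eps)\le1+(b/\eps)^{1/\alpha}$ with $b\ge1$ and $\alpha\in[\frac12,1]$. Summing geometric series, all runs down to accuracy $\eps$ cost $O((b/\eps)^{1/\alpha}\ln m)$ calls. For trees they cost $O_\ell(q^{\ell/2}\ln^\ell(2/\eps)\ln(m)/\eps)$ calls. Solve for $\eps$, noting that the gap never exceeds $2$.
\end{proof}

One algorithm attains all four rates, without knowing $k$ or the class. The gain does not come from analysis alone, as the next example shows.

\begin{example}{\bf The order of \eqref{old} is attained with one feature.}
Place $m-2$, $1$ and $1$ examples at three successive points of a line, with labels $+,-,+$. Up to negation there are three stumps, and $h_j$ errs exactly at point $j$. Thus $\rho^*=1/3$. AdaBoost always selects $h_j$ for a point $j$ of least total weight, and the three total weights are proportional to $(m-2)e^{2\hat\lambda_1}$, $e^{2\hat\lambda_2}$ and $e^{2\hat\lambda_3}$.

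After $k$ steps of size $\alpha$ the margin is $1-2\max_j\hat\lambda_j/(k\alpha)$. If $h_1$ was never selected, this is at most $0$. Otherwise its last selection shows that $\hat\lambda_1\le\max_j\hat\lambda_j-\frac12\ln(m-2)+\alpha$. The margin then falls short of $\rho^*$ by at least $(\ln(m-2)-2\alpha)/(3k\alpha)$. For the step-size $\alpha=\sqrt{2\ln(m)/k}$ behind \eqref{old}, with $m$ large and $k\ge\ln m$, this is of order $\sqrt{\ln(m)/k}$. Corollary~\ref{rates} gives $O(\ln(m)/k)$.
\end{example}

\subsection{The Product of $\Lambda$ and $\ln m$ is Necessary}
If $\Lambda(\eps)\le1+O(\sqrt q/\eps)$, the proof of Corollary~\ref{rates} gives a gap of $O(\sqrt q\ln(m)/k)$. We now match this bound for all $q$ from $1$ to $k/\ln m$, where it meets \eqref{old}. The instances use confidence-rated classifiers, and the proof uses a resisting oracle in the manner of \cite{NY}.

\begin{theorem}\label{lower}{\bf (Lower Bound for Margin Maximization)}
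There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge C_0$, $q\ge1$ and $k$ be integers with $q\ln m\le k\le m^{1/4}$. Consider a deterministic algorithm that accesses $A$ through $k$ calls to the weak learner, and outputs a convex combination $\lambda$ of returned classifiers and their negations. Then there is an instance with $\Lambda(\eps)\le1+C_0\sqrt q/\eps$ for all $\eps>0$, on which
\[
\rho^*-p(\lambda)\ge c_0\sqrt q\,\ln(m)/k\ .
\]
On this instance every returned classifier has margin at least $1/3$ by itself.
\end{theorem}
\begin{proof}
Take the constant $a$ and the matrix $T\in\{\pm1\}^{aq\times q}$ from Lemma~\ref{gadget}. Put $R:=\lfloor\frac18\log_2m\rfloor$ and $b:=\lceil k/(qR)\rceil$, so that $k\le bqR\le2k$. Append dummy calls to obtain $R$ phases of $bq$ calls each. Choose disjoint sets of examples $S_{\beta i}$, called cells, for $\beta\le b$ and $i\le aq$, each of size $\lfloor m/(abq)\rfloor$. Each phase will keep at least a quarter of every cell. Since $4^R\le m^{1/4}$, every cell always has at least $8k$ elements when $m$ is large.

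\emph{The construction.} At the start of a phase, choose for each cell a vector $\psi_{\beta i}\in[-1,1]^m$ that is supported on the cell and is orthogonal to $\one$ and to all earlier queries. Take a vertex of the polytope so defined. There are at most $2k$ equations, so all but $2k$ of its entries on the cell are $\pm1$. The entries sum to zero, so each sign occurs at least $|S_{\beta i}|/2-2k\ge|S_{\beta i}|/4$ times.

Form the $bq$ vectors $u_{\beta j}:=\sum_iT_{ij}\psi_{\beta i}$. At a query $w$, pick an unused one that maximizes $|w^Tu_{\beta j}|$, and a sign $\sigma_{\beta j}$ with $\sigma_{\beta j}w^Tu_{\beta j}\ge0$. Create the column $(2\cdot\one+\sigma_{\beta j}u_{\beta j})/3$, whose entries lie in $[\frac13,1]$. Return a column of largest edge among all those created so far, preferring the oldest.

At the end of the phase, Lemma~\ref{gadget} provides for each $\beta$ signs $z_{\beta i}$ with $\sigma_{\beta j}\sum_iT_{ij}z_{\beta i}\le-\sqrt q$ for all $j$. Shrink $S_{\beta i}$ to the examples where $\psi_{\beta i}=z_{\beta i}$. The final matrix $A$ consists of the created columns, the column $\frac23\one$, and their negations.

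\emph{The answers are valid.} Each returned edge is at least $2/3$. Columns from later phases, like $\frac23\one$, have edge exactly $2/3$ at the same query. Later columns of the same phase are no better than the one just created, and negated columns have negative edge.

\emph{The margin.} The column $\frac23\one$ shows that $\rho^*\ge2/3$. Let $w^*$ be uniform on one example from each final cell. Every created column has edge at most $\frac23-\frac{\sqrt q}{3abq}$ at $w^*$, and so does its negation. Hence $\rho^*-p(\lambda)\ge\sqrt q/(3abq)\ge\sqrt qR/(6ak)$.

\emph{The determinants.} Up to column signs, an $r\times r$ submatrix is $B=(2\cdot\one\one^T+U)/3$, where each column of $U$ is zero or a restriction of some $\pm u_{\beta j}$. Within each original cell, order the rows by the last phase at whose start they belonged to the cell, and then by the value of that phase's $\psi$. Along this order a column of $U$ is first zero, then monotone, then constant, with values in $[-1,1]$.

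Let $D$ be the unimodular matrix that subtracts from each row its predecessor in its cell, if there is one. Each cell contributes at most $1+4+4=9$ to the squared norm of a column of $DU$, and each column meets at most $aq$ cells. So $DU$ has Frobenius norm at most $3\sqrt{aqr}$, and its singular values sum to at most $3r\sqrt{aq}$. Those of the rank-one $0/1$ matrix $D\one\one^T$ sum to at most $r$. By the triangle inequality, those of $DB$ sum to at most $2r\sqrt{aq}$. The arithmetic-geometric mean inequality gives $|\det B|\le(2\sqrt{aq})^r$, and \eqref{power} gives $\Lambda(\eps)\le1+2\sqrt{aq}/\eps$.
\end{proof}

\section{Sparse Regression by Volumetric Cuts}
Let $\bX$ be a model matrix with $m$ rows, $\by$ a response vector, and $\beta_{LS}$ a least-squares solution. Rescale so that $\|\bX_j\|_2\le1$ for all $j$ and $\|\bX\beta_{LS}\|_2\le1$; for the latter it is enough that $\|\by\|_2\le1$. In these units, \cite[Section 4]{FGM} shows that $\FSe$ with shrinkage factor $\delta$ finds, within $\lceil\delta^{-2}\rceil$ steps, coefficients with
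\begin{equation}\label{oldFS}
\|\bX^T(\by-\bX\beta)\|_\infty\le\delta\qquad\text{and}\qquad\|\beta\|_1\le1/\delta\ .
\end{equation}
Each step looks for the predictor most correlated with a given vector. This is one oracle call in setting (E), with $A=[\bX,-\bX]$ and $c=\by$.

\begin{theorem}\label{regression}{\bf (Complexity of Volumetric Regression)}
Let $\gamma\ge0$ and $\eps\in(0,1]$. In the setting above, Method~\ref{refine} makes $O(\Lambda^+(\eps))$ calls and returns $r=\by-\bX\beta$, where $\beta$ is supported on returned predictors and
\[
\|\bX^Tr\|_\infty\le\gamma+3\eps,\qquad\gamma\|\beta\|_1\le1/4\ .
\]
Moreover, $\beta$ exactly minimizes a weighted LASSO objective $\frac12\|\by-\bX\beta\|_2^2+\sum_j\gamma_j|\beta_j|$ over all predictors, with every $\gamma_j\in[\gamma,\gamma+3\eps]$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{refinement} with $x^*=\by-\bX\beta_{LS}$, for which $f(x^*)=0$ and $\Phi(x^*)\le1/2$. This gives the count and the first inequality for $r:=x_K$. The optimality conditions write $\by-r$ as a nonnegative combination of the normals of the active cuts, and this defines $\beta$. An active normal $g$ has $g^Tr>\gamma\ge0$. Hence $\sgn(\beta_j)\bX_j^Tr>\gamma$ whenever $\beta_j\ne0$. The optimality conditions of the weighted LASSO therefore hold with $\gamma_j:=\max\{\gamma,|\bX_j^Tr|\}$. Finally,
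\[
\gamma\|\beta\|_1\le(\bX\beta)^Tr=(\bX\beta)^T(\bX\beta_{LS}-\bX\beta)\le\tfrac14\|\bX\beta_{LS}\|_2^2\le\tfrac14\ .\qedhere
\]
\end{proof}

The choice $\gamma=\eps=\delta/4$ gives both parts of \eqref{oldFS}. Hadamard's inequality gives $\nu_r\le(r!)^{-1/2}$, so the cost is always $O(\delta^{-2})$ for $\delta\le1$. Suppose now that among any $j$ predictors, one lies within distance $bj^{-\theta}$ of the span of the others, where $b\ge1$ and $\theta>0$. Removing such predictors one at a time gives $\nu_r\le b^r(r!)^{-1/2-\theta}$. By \eqref{power}, the number of calls and the number of nonzero coefficients then drop to $O_\theta((b/\delta)^{2/(1+2\theta)})$, with no loss in the shrinkage bound.

\appendix
\section{Appendix}
\begin{proof}[Proof of Proposition~\ref{classes}]
Let $B$ be an $r\times r$ submatrix of $A$. Changing signs of rows or columns preserves $|\det B|$, so in (b)--(d) we may ignore labels and negations. We use $r^{r/2}\le r!$ and $r^r\le e^rr!$.

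(a) Hadamard's inequality gives $\nu_r\le r^{r/2}/r!\le\min\{1,\,e^{r/2}(r!)^{-1/2}\}$. The first bound follows from \eqref{power}. The second holds because $\nu_r=0$ for $r>\mathrm{rank}(A)$.

(b) Haussler's theorem~\cite{Haussler} states that if $j$ members of a class of VC dimension $d$ pairwise disagree on at least a fraction $\theta\in(0,1]$ of a sample, then $j\le e(d+1)(2e/\theta)^d$. Thus, among any $j\ge2$ columns of $B$, two disagree on at most a fraction $4e^2j^{-1/d}$ of the rows. Their difference has Euclidean norm at most $4e\sqrt r\,j^{-1/(2d)}$. For $j=r,r-1,\dots,2$, take such a pair among the $j$ remaining columns, replace one member by the difference, and set it aside. The last column has norm $\sqrt r$. The determinant is unchanged, so
\[
|\det B|\le(4e)^rr^{r/2}(r!)^{-1/(2d)}\le18^r(r!)^{1/2-1/(2d)}\ .
\]
Apply \eqref{power} with $\alpha=\frac12+\frac1{2d}$.

(c) For each feature, sort its columns by threshold and replace all but the first by successive differences. These differences have disjoint supports and entries of size at most $2$. The squared column norms for one feature therefore sum to at most $5r$. The inequalities of Hadamard and of the arithmetic and geometric means give $|\det B|\le(5q)^{r/2}$. Apply \eqref{power} with $\alpha=1$.

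(d) We use the standard dyadic factorization for boxes; see \cite{MNT}. Sort the $r$ examples along each feature, and let $b:=\lceil\log_2r\rceil+1$. Let $u_i$ be the $0/1$ vector recording which dyadic intervals of these $q$ orders contain example $i$, so that $\|u_i\|_2^2=qb$. Each outcome of a test is a disjoint union of at most $b$ dyadic intervals. Its indicator is therefore $u_i^Tv$ with $\|v\|_2^2\le b$.

After padding with trivial tests, the indicator of a leaf is a product of $\ell$ such indicators. Summing over at most $2^\ell$ leaves gives $B_{ij}=(u_i^{\otimes\ell})^Tv_j$ with $\|v_j\|_2\le2^\ell b^{\ell/2}$. For any factorization $B=UV^T$ we have $\det(B)^2\le\det(UU^T)\det(VV^T)$, so Hadamard's inequality gives $|\det B|\le(2b\sqrt q)^{\ell r}$. Since $\nu_r\le(e/\sqrt r)^r$, only $r\le e^2/\eps^2$ matters in \eqref{Lambda}. For these $r$ we have $b\le5+2\log_2(1/\eps)$, and we conclude as in \eqref{power}.

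(e) Let $w$ be uniform on the rows of $B$, and project onto those rows. The projected set contains $\{Bu:\|u\|_1\le1\}$, which has volume $2^r|\det B|/r!$. Each projected ball has volume $(2r\eps/3)^r/r!\le(2\eps)^r$. Hence $\nu_r\le\mathcal N\eps^r$.
\end{proof}

\begin{lemma}\label{gadget}
There is an absolute integer $a$ such that for every $q\ge1$ some $T\in\{\pm1\}^{aq\times q}$ has the following property. For each $\sigma\in\{\pm1\}^q$ there is $z\in\{\pm1\}^{aq}$ with $\sigma_j(T^Tz)_j\le-\sqrt q$ for all $j$.
\end{lemma}
\begin{proof}
We use two known results, with absolute integers $a_1$ and $a_2$. By Schechtman's embedding theorem~\cite{Sch}, with rows repeated to absorb a constant, there is $T_0\in\{\pm1\}^{a_1q\times q}$ such that $\|T_0u\|_1\ge q\|u\|_2$ for all $u$. By Spencer's theorem in its rounding form \cite{Spencer,LSV}, given $q$ linear forms with coefficients in $[-1,1]$ in any number $s$ of variables, each point of $[-1,1]^s$ can be rounded to a vertex so that every form changes by at most $a_2\sqrt q$.

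The convex set $T_0^T[-1,1]^{a_1q}$ has support function $\|T_0u\|_1$. It therefore contains the Euclidean ball of radius $q$, and in particular the point $-\sqrt q\,\sigma$. Let $T$ consist of $a_2+1$ stacked copies of $T_0$. Then $T^Tz'=-(a_2+1)\sqrt q\,\sigma$ for some $z'$ in the cube. Round $z'$ to a vertex $z$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGHM} N. Alon, A. Gonen, E. Hazan and S. Moran, \emph{Boosting simple learners}, TheoretiCS 2 (2023).
\bibitem{BGMM} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio and M. Molina, \emph{The first-order oracle complexity of Lipschitz convex optimization in nondual settings}, arXiv:2609.20687, 2026.
\bibitem{CLZ} A. da Cunha, K. G. Larsen and L.-Y. Zou, \emph{Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension}, arXiv:2610.10383, 2026.
\bibitem{FGM} R. M. Freund, P. Grigas and R. Mazumder, \emph{AdaBoost and forward stagewise regression are first-order convex optimization methods}, arXiv preprint, 2013.
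\bibitem{FGM17} R. M. Freund, P. Grigas and R. Mazumder, \emph{A new perspective on boosting in linear regression via subgradient optimization and relatives}, Ann. Statist. 45 (2017).
\bibitem{GLM} A. Gr{\o}nlund, K. G. Larsen and A. Mathiasen, \emph{Optimal minimal margin maximization with boosting}, ICML, 2019.
\bibitem{Haussler} D. Haussler, \emph{Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension}, J. Combin. Theory Ser. A 69 (1995).
\bibitem{JOG} R. J\'ez\'equel, D. M. Ostrovskii and P. Gaillard, \emph{Efficient and near-optimal online portfolio selection}, arXiv:2209.13932, 2022.
\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford, \emph{Solving matrix games with near-optimal matvec complexity}, arXiv:2601.02347, 2026.
\bibitem{KW} J. Kiefer and J. Wolfowitz, \emph{The equivalence of two extremum problems}, Canad. J. Math. 12 (1960).
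\bibitem{KY} P. Klein and N. E. Young, \emph{On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms}, SIAM J. Comput. 44 (2015).
\bibitem{Log} T. Loginov et al., \emph{The complexity of convex optimization with mismatched geometry}, arXiv:2609.32910, 2026.
\bibitem{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi, \emph{Discrepancy of set-systems and matrices}, European J. Combin. 7 (1986).
\bibitem{MG} D. Mart\'inez-Rubio and C. Guzm\'an, \emph{Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates}, arXiv:2609.20701, 2026.
\bibitem{Mat} J. Matou\v{s}ek, \emph{Geometric Discrepancy}, Springer, 1999.
\bibitem{MNT} J. Matou\v{s}ek, A. Nikolov and K. Talwar, \emph{Factorization norms and hereditary discrepancy}, Int. Math. Res. Not. (2020).
\bibitem{Nem} A. Nemirovski, \emph{Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems}, SIAM J. Optim. 15 (2004).
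\bibitem{NY} A. Nemirovsky and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{RW} G. R\"atsch and M. K. Warmuth, \emph{Efficient margin maximizing with boosting}, J. Mach. Learn. Res. 6 (2005).
\bibitem{Sch} G. Schechtman, \emph{Random embeddings of Euclidean spaces in sequence spaces}, Israel J. Math. 40 (1981).
\bibitem{SS} S. Shalev-Shwartz and Y. Singer, \emph{On the equivalence of weak learnability and linear separability: new relaxations and efficient boosting algorithms}, Mach. Learn. 80 (2010).
\bibitem{SX} J. W. Siegel and J. Xu, \emph{Optimal convergence rates for the orthogonal greedy algorithm}, IEEE Trans. Inform. Theory 68 (2022).
\bibitem{Spencer} J. Spencer, \emph{Six standard deviations suffice}, Trans. Amer. Math. Soc. 289 (1985).
\bibitem{Vaidya} P. M. Vaidya, \emph{A new algorithm for minimizing convex functions over convex sets}, Math. Programming 73 (1996).
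\bibitem{WLR} M. K. Warmuth, J. Liao and G. R\"atsch, \emph{Totally corrective boosting algorithms that maximize the margin}, ICML, 2006.
\end{thebibliography}
\end{document}
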